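# Differentially Private Online Convex Optimization with Regret $O(\sqrt T)+\widetilde O(d^{3/4}/\varepsilon)$ without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an $(\varepsilon,\delta)$-differentially private algorithm for online convex optimization with Lipschitz losses in $d$ dimensions. Its expected regret against an oblivious adversary is $O(\sqrt T)+\widetilde O(d^{3/4}/\varepsilon)$, and it needs no smoothness. The privacy terms of Agarwal et al. (2023b) and Asi et al. (2024) grow at least like $T^{1/3}$. Asi et al. (2026) remove this growth, but with regret $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$. Our bound has the optimal non-private term, and a privacy term that is polylogarithmic in $T$ and sublinear in $d$.

The algorithm privately learns a regularizer from the directions in which noise is expensive. Old losses remain in the regularizer, and each is charged for privacy only when its gradient changes.

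## 1 Introduction

Online convex optimization (OCO) is a game of $T$ rounds on a convex set $\mathcal K\subset\mathbb R^d$. The learner commits to $x_t\in\mathcal K$, then sees a convex Lipschitz loss $l_t$ and pays $l_t(x_t)$. Regret compares the total payment with that of the best fixed point. Throughout, the losses are fixed before the game starts.

**Differentially private OCO (DP-OCO).** Here the law of the whole sequence of decisions must be insensitive to replacing one loss. The problem was introduced by Jain et al. (2012). Kairouz et al. (2021) obtained regret $\widetilde O(d^{1/4}\sqrt{T/\varepsilon})$ by adding noise to gradient sums.

Asi et al. (2023) and Agarwal et al. (2023a) used algorithms that rarely switch decisions. Agarwal et al. (2023b), whose DP-OCO theorem is our starting point, combined rare switching with strongly log-concave sampling. Asi et al. (2024) sharpened their privacy term to $\sqrt d\,T^{1/3}/\varepsilon^{2/3}$.

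Most recently, Asi et al. (2026) obtained a privacy term polylogarithmic in $T$ by running a private experts algorithm on a net. Their result holds under pure privacy and without convexity, but both of its terms carry large powers of $d$.

| Reference | Regret, up to logarithms | Regret is $\widetilde O(\sqrt T)$ when |
|---|---|---|
| Kairouz et al. (2021) | $d^{1/4}\sqrt{T/\varepsilon}$ | $d,\ 1/\varepsilon=\widetilde O(1)$ |
| Agarwal et al. (2023b) | $\sqrt T+\sqrt d\,(T^{1/3}/\varepsilon+T^{3/8}/\varepsilon^{3/4})$ | $\varepsilon\ge d^{2/3}T^{-1/6}$ |
| Asi et al. (2024) | $\sqrt T+\sqrt d\,T^{1/3}/\varepsilon^{2/3}$ | $\varepsilon\ge d^{3/4}T^{-1/4}$ |
| Asi et al. (2026) | $d^2\sqrt T+d^5/\varepsilon$ | $d=\widetilde O(1)$, $\varepsilon\ge T^{-1/2}$ |
| **Theorem 4.3** | $\sqrt T+d^{3/4}/\varepsilon$ | $\varepsilon\ge d^{3/4}T^{-1/2}$ |

*Table 1: DP-OCO with Lipschitz losses, for unit diameter and unit Lipschitz constant.*

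**Our result.** The privacy term of Asi et al. (2024) equals $T^{1/3}(d^{3/4}/\varepsilon)^{2/3}$. Up to logarithms, ours is therefore smaller whenever theirs is below the trivial bound $T$. For $\varepsilon T\ge d$, our bound is at least as good as every entry of Table 1. For $\varepsilon T<d$, the bound of Kairouz et al. remains better.

We do not prove that the exponent $3/4$ is optimal: the lower bound inherited from stochastic optimization has privacy term $\sqrt d/\varepsilon$ (Bassily et al., 2019). We make no claim about running time or the number of switches.

**Techniques.** Noise hurts only where the losses bend. From each loss we extract a convex function, called a *spring*, whose curvature accounts for the harm that noise does to that loss. The springs form a regularizer, and the noise shrinks as their curvature accumulates.

The difficulty is that a nonsmooth loss bends only locally, so curvature measured earlier can be absent at the current point. We test for this privately. When it happens, we weaken all springs along the offending direction. This costs little at the current point and gains a constant against every comparator. Each phase of the algorithm thus makes a gain, and $\widetilde O(\sqrt d)$ phases pay for a complete restart.

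Several ingredients come from earlier work:

- tree aggregation (Dwork et al., 2010; Chan et al., 2011) and sparse-vector testing (see Dwork and Roth, 2014);
- regularized Gibbs sampling (Gopi et al., 2022; Agarwal et al., 2023b);
- individual privacy accounting (Feldman and Zrnic, 2021);
- the Gaussian sampling mechanism (Alabi et al., 2023);
- online boosting (Beygelzimer et al., 2015) and the log-determinant potential (Hazan et al., 2007).

Using a lead over the comparator to limit access to old data is also central to Asi et al. (2026).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $W^*$ for the convex conjugate of $W$. A convex function $W$ is *$M$-smooth* if $W^*-\frac12\|\cdot\|^2_{M^{-1}}$ is convex. In that case
$$\tfrac12\|\nabla W(y')-\nabla W(y)\|^2_{M^{-1}}\le W(y')-W(y)-\langle\nabla W(y),y'-y\rangle\le\tfrac12\|y'-y\|_M^2. \tag{2.1}$$
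For an integer $t\ge1$, let $\mathrm{low}(t)$ be the largest power of two dividing $t$. Put $t^-=t-\mathrm{low}(t)$ and $I_t=(t,t+\mathrm{low}(t)]$, with $I_0=(0,\infty)$.

**Problem setting.** The set $\mathcal K\ni0$ is compact and convex with diameter $D$. The losses $l_t:\mathcal K\to\mathbb R$ are convex and $G$-Lipschitz. The regret is
$$\mathcal R_T=\mathbb E\sum_t l_t(x_t)-\min_{x\in\mathcal K}\sum_t l_t(x).$$
An algorithm is $(\varepsilon,\delta)$-differentially private if
$$\Pr[x_{1:T}\in O\mid l_{1:T}]\le e^\varepsilon\Pr[x_{1:T}\in O\mid l'_{1:T}]+\delta$$
for all measurable $O$ and all pairs of sequences differing in one loss. We assume $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Parameters.** The letters $C,c$ denote positive absolute constants that may change between occurrences. We fix a large absolute constant $K$ and a small absolute constant $\mu$. Constants depending on these two are written $C_\mu$. Finally we fix a sufficiently large $C_0$ and set
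$$L=\Big\lceil C_0\log\frac{2dT}{\varepsilon\delta}\Big\rceil,\qquad \rho=\frac1L,\qquad \eta=\frac1{L^2},\qquad \gamma=\frac{\mu\rho^2}{16},\qquad k=\Big\lceil\frac{K\sqrt d}{\gamma}\Big\rceil,$$
$$r=\frac1{L^3\sqrt d},\qquad \nu=\frac1{L^6\sqrt d},\qquad \sigma=\min\Big\{\frac{\varepsilon}{L^9\sqrt d},\ \frac{d^{1/4}}{\sqrt T}\Big\}.$$
We write $\mathrm{poly}$ for any quantity bounded by $C_\mu(LdT/\varepsilon\delta)^C$. The choice of $C_0$ ensures $\mathrm{poly}\le e^{L/10}$.

Until Section 4.1 we consider a normalized problem. The losses $\ell_t:\mathbb R^d\to\mathbb R$ are convex and $\sigma$-Lipschitz, decisions are unconstrained, and the comparator $u$ satisfies $\|u\|\le d^{1/4}$.

## 3 Preliminary results for smoothed convex functions

If $g$ is an average of subgradients of $\ell$, the *excess* of $\ell$ at slope $g$ is
$$F=\ell-\langle g,\cdot\rangle-\inf\big(\ell-\langle g,\cdot\rangle\big).$$
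Thus $F\ge0$, $\inf F=0$, and $\ell-F$ is affine.

Fix a $\sigma$-Lipschitz convex $\ell$, a point $b$ and a matrix $A\succ0$. Let $w\sim N(0,r^2A^{-1})$, let $F$ be the excess at slope $\mathbb E\nabla\ell(b+w)$, and put $\beta=\mathbb EF(b+w)$. The number $\beta$ measures the cost of noise at $b$.

**Lemma 3.1 (Springs).** *Suppose $A\succeq I/4$ and $\beta>e^{-L}$. There are $h>0$, a matrix $P\succeq4A^{-1}$, a $(\sigma/2)$-Lipschitz convex function $W$ and a point $y^\circ$ with the following properties. Write*
$$Z\sim N(0,P),\qquad \Lambda(y)=\mathbb EW(y+Z),\qquad f^\circ=\nabla W(y^\circ+Z),$$
$$B=\mathrm{Cov}(f^\circ)/h,\qquad \tau=\mathrm{tr}(A^{-1}B),\qquad \pi(v)=4\rho\|Bv\|_{A^{-1}}.$$

*(a) $\Lambda\ge0$, and $W$ is both $hP^{-1}$-smooth and $(\sigma^2/\tau)I$-smooth.*

*(b) $\beta\le CLr\tau$, $\ \|A^{-1/2}BA^{-1/2}\|_{\mathrm F}\le\sigma$, and $\|Bv\|\le\sigma\|v\|_A$ for all $v$.*

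*(c) For every $u$ and every bounded random vector $f=f(Z)$,*
$$\mathbb E[\langle f,u+Z\rangle-W^*(f)]\le\tfrac14F(u)+CL^2r\tau-\tfrac1{4h}\mathbb E\|f-f^\circ\|_P^2 .$$

*(d) For every $u$, $\ \pi(u-b)\le F(u)+CL^2r\tau+e^{-L}\|u-b\|$.*

The proof is in Appendix B. We fix a measurable choice of these objects and call it the *spring* of $(\ell,b,A)$. If the hypotheses fail, there is no spring, and we set $B=0$, $\tau=0$, $\pi=0$.

## 4 Algorithm and main result

The algorithm combines $L$ copies of a learner for linear losses. Before each round, copy $i$ holds a point $y^i$ and a matrix $A^i$.

> **Algorithm 1.** In round $t$:
>
> 1. Set $x_t^0=0$ and $x_t^i=(x_t^{i-1}+y^i)/2$ for $i=1,\dots,L$. Play $x_t^L$ and observe $\ell_t$.
> 2. For $0\le i<L$, set $g_t^i=\mathbb E\nabla\ell_t(x_t^i+w)$, where $w\sim N(0,r^2(A^{i+1})^{-1})$. Choose $g_t^L\in\partial\ell_t(x_t^L)$.
> 3. For $i=1,\dots,L$, give copy $i$ the vector $g_t^i$, the base point $x_t^{i-1}$, and the spring of $(\ell_t,x_t^{i-1},A^i)$. Run that copy until it offers its next point and matrix.

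Each copy uses three randomized primitives.

- $\mathrm{Sample}(M)$ draws $\lceil KdL^5\rceil$ vectors from $N(0,M)$ and returns $1-\eta/2$ times their empirical second moment.
- $\mathrm{Test}(X)$ *fires* with probability $(1+e^{-z})^{-1}$, where $z=8L(\min\{X,2\}-1)$.
- $\mathrm{Gibbs}(\Psi)$ draws a point with density proportional to $e^{-\Psi/\nu^2}$.

**State.** A copy works in *epochs* of $k$ *phases*. It stores a point $x$ and a collection of springs, each *live* or *frozen*. Spring $s$ carries an affine function $a_s\le\Lambda_s$. A special spring $\Lambda_0=\frac12\|\cdot\|^2$ is always live. Put
$$U=\sum_{s\text{ live}}(\Lambda_s-a_s).$$
Whenever Gibbs returns a point $y$, each live spring $s\ne0$ is *charged* $\|\nabla\Lambda_s(y)-\nabla a_s\|^2$.

The operation $\mathrm{Move}(\theta)$ draws $y=\mathrm{Gibbs}(U-\langle\theta,\cdot\rangle)$. It then replaces every live $a_s$ by the tangent plane of $\Lambda_s$ at $y$, and sets $x=y$. Every phase starts with $U(x)=0$.

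**Quantities within a phase.** Number the rounds of the phase from $1$. In round $s$ the copy offers $(y_{s-1},A_{s-1})$. It receives a vector $g_s$, a base point $b_s$, and a spring with data $B_s,\tau_s,\pi_s$. Choose $\phi_s\in\partial\pi_s(y_{s-1}-b_s)$ and define
$$m_s(y)=\langle g_s/\mu+\phi_s,\ y-y_{s-1}\rangle+\tfrac12\|y-y_{s-1}\|^2_{B_s},$$
$$M_{p,t}(y)=\tfrac12\|y-y_p\|^2_{A_p}+\sum_{p<s\le t}m_s(y),\qquad c_{p,t}=\arg\min M_{p,t},$$
$$\theta_t=\mu A_0(c_{0,t}-y_0),\qquad N_t(y)=\|y-y_0\|^2_{A_0}+\sum_{s\le t}\|y-y_{s-1}\|^2_{B_s}.$$

> **Algorithm 2 (one copy).** At the start of each epoch, discard all springs except $\Lambda_0$, and set $x=0$, $a_0=0$, $\widehat Q_0=I$.
>
> For $j=0,\dots,k-1$, set $y_0=x$, $A_0=\widehat Q_j$, $\hat\theta=0$ and $v_j=0$. Fix the functions
> $$\Delta(v)=U(y_0+v),\qquad S(\theta)=\max\{\langle\theta,v\rangle:\Delta(v)\le\gamma\},$$
> and perform the following steps.
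>
> 1. **Probe** (omitted if $j=0$). Up to $5L$ times, draw $\zeta\sim N(0,r^2A_0)$ and run $\mathrm{Test}(4S(\zeta)/\gamma)$. If it fires, declare the phase *soft*, set $\theta^\sharp=\zeta$, and go to step 3.
> 2. **Play.** For $t=1,2,\dots$, offer $(y_{t-1},A_{t-1})$ and receive the round's data. Set
> $$A_t=\mathrm{Sample}(\nabla^2M_{t^-,t}),\qquad y_t=c_{t^-,t}+z_t,\qquad z_t\sim N(0,\nu^2A_t^{-1}).$$
> Run $\mathrm{Test}(4S(\theta_t)/\gamma)$ and $\mathrm{Test}(N_t(y_t)/\rho^2)$. Stop at the first $t=n$ at which either test fires or the game ends. Draw $\hat\theta\sim N(\theta_n,\nu^2A_0)$. If the first test fired, declare the phase soft and set $\theta^\sharp=\hat\theta$.
> 3. **Find a direction** (soft phases only). Draw $y=\mathrm{Gibbs}\big(U-\min\{16\langle\theta^\sharp,\cdot-y_0\rangle,2\gamma\}\big)$ and set $v_j=(y-y_0)/\|y-y_0\|_{A_0}$.
> 4. Run $\mathrm{Move}(\hat\theta)$.
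> 5. **Weaken** (soft phases only). For each live $s\neq0$, first subtract the constant $\mathrm{Var}\langle\nabla W_s(x+Z_s),v_j\rangle/(2h_s)$ from $a_s$. Then add $\langle f-\nabla a_s,v_j\rangle^2/(2h_s)$ to $W_s^*(f)$, updating $W_s$ and $\Lambda_s$ accordingly. The matrix $B_s$ is unchanged.
> 6. Make this phase's springs live, with $a_s=0$. Run $\mathrm{Move}(0)$. Freeze every spring whose total charge is at least $4\sigma^2$.
> 7. Define $\Phi_j(Q)=(Q^{-1}+v_jv_j^\top)^{-1}+v_jv_j^\top+\sum_{s\in\text{phase }j}B_s$. With $p=(j+1)^-$, set $\widehat Q_{j+1}=\mathrm{Sample}\big(\Phi_j\circ\dots\circ\Phi_p(\widehat Q_p)\big)$.

Step 5 preserves $a_s\le\Lambda_s$. To see this, insert the old gradient $f=\nabla W_s(x+Z_s)$ into Fenchel's inequality for the new $W_s$ and take expectations. The step also preserves the Lipschitz and smoothness bounds on $W_s$. Every epoch contains a round, so each copy runs at most $kT$ phases.

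The next two theorems are proved in Appendices C and D.

**Theorem 4.1 (Regret).** *Fix normalized losses and $\|u\|\le d^{1/4}$. There is a random variable $\Xi$ with $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le\mathrm{poly}$ such that, with probability at least $1-\mathrm{poly}\cdot e^{-L}$,*
$$\sum_t\big(\ell_t(x_t^L)-\ell_t(u)\big)\le C_\mu\sqrt d+\Xi .$$

**Theorem 4.2 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private on normalized losses.*

### 4.1 Bounds for Lipschitz loss functions

**Theorem 4.3 (DP-OCO).** *For all $d,T\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-differentially private algorithm whose regret on every obliviously chosen sequence of convex $G$-Lipschitz losses satisfies*
$$\mathcal R_T=O\Big(GD\sqrt T+GD\,\frac{d^{3/4}}{\varepsilon}\log^9\frac{2dT}{\varepsilon\delta}\Big).$$

*Proof.* Define
$$\bar l_t(x)=\min_{y\in\mathcal K}\{l_t(y)+G\|x-y\|\}+G\,\mathrm{dist}(x,\mathcal K).$$
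This function is convex, $2G$-Lipschitz, and equal to $l_t$ on $\mathcal K$. It satisfies $l_t(\Pi x)\le\bar l_t(x)$, where $\Pi$ is projection onto $\mathcal K$.

Run Algorithm 1 on $\ell_t(x)=\frac{\sigma d^{1/4}}{2GD}\,\bar l_t(Dd^{-1/4}x)$ and play $\Pi(Dd^{-1/4}x_t^L)$. Privacy follows from Theorem 4.2.

The realized regret never exceeds $GDT$. By Cauchy–Schwarz, the expectation of $\Xi$ restricted to the good event of Theorem 4.1 is at most $\mathrm{poly}\cdot e^{-L/2}$. Hence
$$\mathcal R_T\le \frac{2GD}{\sigma d^{1/4}}\cdot C_\mu\sqrt d\le C_\mu GD\max\Big\{\sqrt T,\ \frac{L^9d^{3/4}}{\varepsilon}\Big\}.\qquad\square$$

## A Useful Results

We use the Gaussian Poincaré and concentration inequalities freely. We also use the following facts.

- Let $\mathsf P\propto e^{-\Psi/\nu^2}$ with $\Psi$ $1$-strongly convex. The log-Sobolev inequality gives $\mathrm{KL}(\mathsf P'\|\mathsf P)\le\frac{\nu^2}2\mathbb E_{\mathsf P'}\|\nabla\log(d\mathsf P'/d\mathsf P)\|^2$ (Ledoux, 2001, Chapter 5). Also $\mathbb E_{\mathsf P}e^{f-\mathbb Ef}\le\mathbb E_{\mathsf P}e^{\nu^2\|\nabla f\|^2}$ for Lipschitz $f$ (Bobkov and Götze, 1999).
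- The distance $\mathrm{dist}(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_{\mathrm F}$ is invariant under inversion. It does not increase when the same positive semidefinite matrix is added to both arguments (Bougerol, 1993).
- For $n\ge d+L$, the empirical second moment of $n$ standard Gaussian vectors is within $C\sqrt{(d+L)/n}$ of $I$ in operator norm, with probability at least $1-e^{-L}$ (Vershynin, 2018, Chapter 4).

**Lemma A.1.** *Let $\mathcal C$ be closed, convex and symmetric, with $N(0,\Sigma)$-measure at least $1/2$. Then $\mathcal C\supseteq\{w:\|w\|_{\Sigma^{-1}}\le1/2\}$. Moreover, a centered Gaussian with covariance at most $\Sigma/L^2$ lies in $\mathcal C$ with probability at least $1-e^{-L}$.*

*Proof.* Take $\Sigma=I$. If the first claim failed, $\mathcal C$ would lie in a slab of half-width $1/2$, which has measure below $1/2$. The gauge of $\mathcal C$ is therefore $2$-Lipschitz with median at most $1$. Apply Gaussian concentration and Anderson's inequality. $\square$

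**Lemma A.2.** *Let $\Psi$ be strongly convex and $y=\mathrm{Gibbs}(\Psi)$. Then $\mathbb E\langle\nabla\Psi(y),y-u\rangle=\nu^2d$. With probability at least $1-e^{-L}$, $\Psi(y)\le\min\Psi+2\nu^2(d+L)$.*

*Proof.* The identity is integration by parts. For the tail bound, normalize so that $\Psi(0)=\min\Psi=0$. Since $\Psi(y/2)\le\Psi(y)/2$, a change of variables gives $\mathbb Ee^{\Psi(y)/2\nu^2}\le2^d$. Apply Markov's inequality. $\square$

**Lemma A.3 (Privacy costs).** *Let $\alpha\ge1$ and $\alpha\kappa\le c$. Let $\mathcal L$ be the log-likelihood ratio of two distributions, evaluated at a draw from the first. Then $\mathbb E\exp(\alpha\mathcal L-C\alpha^2\chi)\le1$ in each of the following cases.*

1. *Gaussians with a common covariance, whose means are at Mahalanobis distance at most $\kappa$, with $\chi=\kappa^2$.*
2. *$n$ independent draws from $N(0,M)$ or from $N(0,M')$, where $\mathrm{dist}(M,M')\le\kappa$, with $\chi=n\kappa^2$.*
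3. *Tests whose logits differ by at most $\kappa$, with $\chi=\kappa^2\mathbf 1[\text{the test fires}]$.*
4. *Gibbs draws $y$ from $1$-strongly convex $\Psi,\Psi'$ whose difference is $\kappa\nu$-Lipschitz, with $\chi=\|\nabla(\Psi-\Psi')(y)\|^2/\nu^2$.*

*Proof.* In case 1, $\log\mathbb Ee^{\alpha\mathcal L}\le\alpha(\alpha+1)\kappa^2/2$. In case 2, each eigenvalue $e^t$ of $M^{-1}M'$ contributes, per draw,
$$\frac{\alpha t}2-\frac12\log\big(1+\alpha(1-e^{-t})\big)\le C\alpha^2t^2 .$$

For cases 3 and 4 we first show $\mathbb Ee^{2\alpha\mathcal L}\le e^{C\alpha^2\mathbb E\chi}$. In case 3, let the logits be $z$ and $z-t$, and put $\varphi(z)=\log(1+e^z)$. Then
$$\log\mathbb Ee^{2\alpha\mathcal L}=\varphi(z+2\alpha t)-\varphi(z)+2\alpha\big(\varphi(z-t)-\varphi(z)\big).$$
The first-order terms cancel, and $\varphi''\le e\Pr[\text{fires}]$ on $[z-1,z+1]$. In case 4, the two inequalities for $\mathsf P$ above give $\mathbb E\mathcal L\le\mathbb E\chi/2$ and $\mathbb Ee^{2\alpha(\mathcal L-\mathbb E\mathcal L)}\le\mathbb Ee^{4\alpha^2\chi}\le e^{8\alpha^2\mathbb E\chi}$.

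Finally, $2C\alpha^2\chi\le1$ implies $\mathbb Ee^{-2C\alpha^2\chi}\le e^{-C\alpha^2\mathbb E\chi}$. Cauchy–Schwarz completes the proof. $\square$

## B Construction of springs

*Proof of Lemma 3.1.* Put $\Sigma=r^2A^{-1}$. Then $\mathrm{tr}\,\Sigma\le1$, and $F$ is $2\sigma$-Lipschitz with $2\sigma\le1$. For $\lambda=(\lambda_1,\lambda_2)\ge0$, define the Moreau envelope $F_\lambda$ by
$$F_\lambda^*(f)=F^*(f)+\tfrac{\lambda_1}2\|f\|^2_\Sigma+\tfrac{\lambda_2}2\|f\|^2 .$$
It is $2\sigma$-Lipschitz and nonnegative, and $F-(\lambda_1+\lambda_2)/2\le F_\lambda\le F$. For $\omega\ge1$, put
$$\psi(\lambda,\omega)=\min_y\mathbb EF_\lambda(y+\omega w).$$

This minimum is attained. Indeed, $b$ minimizes $\mathbb EF(\cdot+w)$, because the gradient vanishes there. So if $F$ is nonincreasing along a direction, it is constant along it, and so is $F_\lambda$. The function being minimized differs from $F$ by a bounded amount and hence has the same recession directions. It is constant along all of them, so it attains its infimum (Rockafellar, 1970, Theorem 27.1).

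**Choosing the scale.** We maximize the continuous function
$$\psi(\lambda,\omega)\,(\lambda_1\lambda_2)^{1/L}\omega^{-L}.$$
Since $\inf F=0$, we have $\psi\le\min\{\omega,\ \omega^2d/\lambda_1,\ \omega^2/\lambda_2\}$. The objective is therefore at most $e\,\psi^{1-2/L}\omega^{1-L}$, and it tends to zero at infinity.

At $\lambda_1=\lambda_2=\beta/2$ and $\omega=1$, the objective is at least $\beta/C$, because $\beta>e^{-L}$. So a maximizer exists, has $\lambda_1,\lambda_2>0$, and satisfies $\psi^{1-2/L}\ge\beta\omega^{L-1}/C$. Together with $\psi\le\omega$ and $\beta>e^{-L}$, this gives
$$\omega\le C,\qquad\beta\le C\psi .\tag{B.1}$$

Fix this maximizer. Let $p$ attain $\psi=\psi(\lambda,\omega)$ and put $\bar f=\nabla F_\lambda(p+\omega w)$, so that $\mathbb E\bar f=0$. Fenchel's inequality gives
$$\psi(\lambda',\omega')\ge\psi+(\omega'-\omega)\mathbb E\langle\bar f,w\rangle-\tfrac{\lambda_1'-\lambda_1}2\mathbb E\|\bar f\|^2_\Sigma-\tfrac{\lambda_2'-\lambda_2}2\mathbb E\|\bar f\|^2 .$$
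Maximality gives $\psi(\lambda',\omega')\le\psi\,(\lambda_1\lambda_2/\lambda_1'\lambda_2')^{1/L}(\omega'/\omega)^L$. Both bounds are equalities at $(\lambda,\omega)$. Comparing their derivatives, one-sided in $\omega$, yields
$$\lambda_1\mathbb E\|\bar f\|^2_\Sigma=\lambda_2\mathbb E\|\bar f\|^2=2\psi/L,\qquad\mathbb E\langle\bar f,\omega w\rangle\le L\psi .\tag{B.2}$$

**Definition and part (a).** Let $p'$ attain $\psi(\lambda,\omega/(1-r))$. Set
$$q(y)=\frac{p+(1-r)p'+ry}{2},\qquad W(y)=\frac{F_\lambda(q(y))-\psi}{2r},$$
$$Z=\frac{2\omega w}r,\qquad P=4\omega^2A^{-1},\qquad h=\frac{\omega^2}{2r\lambda_1},$$
and define $y^\circ$ by $q(y^\circ)=p$. Since $q(y+Z)=q(y)+\omega w$, we have $\Lambda\ge0=\Lambda(y^\circ)$ and $f^\circ=\bar f/4$. By (B.2),
$$\psi=4\omega^2Lr\tau .\tag{B.3}$$
The function $W$ is $(\sigma/2)$-Lipschitz. It is smooth with respect to $\frac r{8\lambda_1}\Sigma^{-1}=hP^{-1}$ and with respect to $\frac r{8\lambda_2}I$. By (B.2) and (B.3), $\frac r{8\lambda_2}=\frac{\mathbb E\|\bar f\|^2}{64\omega^2\tau}\le\frac{\sigma^2}\tau$.

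**Part (b).** The first claim follows from (B.1) and (B.3). By (2.1), $\langle f^\circ,v\rangle$ is an $h\|v\|_{P^{-1}}$-Lipschitz function of a standard Gaussian. The Poincaré inequality gives $B\preceq hP^{-1}\preceq hA$. Hence
$$\|A^{-1/2}BA^{-1/2}\|_{\mathrm F}^2\le h\tau=\mathbb E\|f^\circ\|^2_{A^{-1}}\le\sigma^2 .$$
Also $\|Bv\|\le\sigma\,\mathbb E|\langle f^\circ,v\rangle|/h\le\sigma\|v\|_A$.

**Part (c).** We may assume $\mathbb EW^*(f)<\infty$. The affine function $a(y)=\mathbb E[\langle f,y+Z\rangle-W^*(f)]$ is at most $\Lambda$. Strong convexity of $W^*$ gives
$$a(y^\circ)\le-\frac1{2h}\mathbb E\|f-f^\circ\|^2_P .$$
Next, $q(2u-y^\circ)=(1-r)p'+ru$. Convexity of $F_\lambda$ and maximality give
$$a(2u-y^\circ)\le\frac{(1-r)\,\psi\big(\lambda,\frac\omega{1-r}\big)+rF(u)-\psi}{2r}\le\frac{F(u)}2+\frac{(1-r)^{-L}-1}{2r}\,\psi\le\frac{F(u)}2+L\psi .$$
Average the two bounds and use (B.3).

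**Part (d).** For any $y$, let $X_y=F(y)-F_\lambda(p+\omega w)-\langle\bar f,y-p-\omega w\rangle$. Then $X_y\ge0$, and $\mathbb EX_y\le F(y)+L\psi$ by (B.2). Moreover,
$$\langle\bar f,u-b\rangle=(X_b-\mathbb EX_b)-(X_u-\mathbb EX_u).$$
Since $F(b)\le\beta\le C\psi$, it follows that $\mathbb E|\langle f^\circ,u-b\rangle|\le F(u)+CL\psi$.

For $\|v\|_A\le4\rho$, the variable $Y=\langle f^\circ,v\rangle/h$ is centered and $(2/L)$-Lipschitz in a standard Gaussian. So $\mathbb E[|Y|\mathbf 1_{|Y|>1}]\le e^{-L}$, and
$$\langle Bv,u-b\rangle=\mathbb E[Y\langle f^\circ,u-b\rangle]\le F(u)+CL\psi+e^{-L}\|u-b\| .$$
Maximize over $v$ and use (B.3). $\square$

## C Analysis of Algorithm 1

### C.1 Regular runs

Call a run, or a prefix of one, *regular* if the following conditions hold so far.

- **(R1)** Every output of $\mathrm{Sample}(M)$ lies between $(1-\eta)M$ and $M$.
- **(R2)** $\mathrm{Test}(X)$ fires only if $X\ge3/4$, and fails to fire only if $X\le5/4$.
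- **(R3)** Every $z_t$, $\zeta$ and $\hat\theta-\theta_n$ has Mahalanobis norm at most $L\sqrt d$ with respect to its covariance.
- **(R4)** Every $y=\mathrm{Gibbs}(\Psi)$ has $\Psi(y)\le\min\Psi+\gamma/2$.
- **(R5)** In every phase that reaches step 2, $S(\theta)\le\gamma\|\theta\|_{A_0^{-1}}/r$ for all $\theta$, and $S(\pm(\hat\theta-\theta_n))\le\gamma/32$.

**Lemma C.1.** *A run is regular with probability at least $1-\mathrm{poly}\cdot e^{-L}$.*

*Proof.* There are at most $\mathrm{poly}$ draws, so (R1)–(R4) follow from the definitions, Appendix A and a union bound.

For (R5), suppose $\{S\le\gamma/2\}$ has $N(0,r^2A_0)$-measure below $3/4$. This is impossible when $j=0$, where $A_0=I$ and $S=\sqrt{2\gamma}\|\cdot\|$. When $j>0$, each probe fires with probability at least $1/5$, so step 2 is reached with probability at most $e^{-L}$. If instead the measure is at least $3/4$, apply Lemma A.1 to $\{\zeta:S(\pm\zeta)\le\gamma/2\}$. $\square$

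For the rest of Appendix C the run is regular. Fix a copy and an epoch, and let $n_{\mathrm s}$ be the number of soft phases in it. Define $Q_0=I$ and $Q_{j+1}=\Phi_j(Q_j)$. Within a phase, put $H_{p,t}=\nabla^2M_{p,t}$ and $H_t=H_{0,t}$.

**Lemma C.2 (Matrices).** *We have*
$$Q_j\succeq I,\qquad \tfrac12Q_j\preceq\widehat Q_j\preceq Q_j,\qquad \tfrac12H_t\preceq A_t\preceq H_t,\qquad \tfrac12H_t\preceq H_{p,t}\preceq H_t\preceq2H_{t-1}.$$
*For each round $s$ of phase $j$,*
$$Q_{j+1}\succeq\tfrac13Q_j+\sum_{s'<s}B_{s'}\succeq\tfrac13A_{s-1}.\tag{C.1}$$
*Over the epoch, $\sum_s\tau_s\le C(dL+n_{\mathrm s})$.*

*Proof.* Each $\Phi_j$ is monotone. It satisfies $\Phi_j(I)\succeq I$ and $\Phi_j(\lambda Q)\succeq\lambda\Phi_j(Q)$ for $\lambda\in(0,1]$. A chain $t,t^-,t^{--},\dots$ has at most $L$ links, each loses a factor of at most $1-\eta$ by (R1), and $(1-\eta)^L\ge1/2$. This proves the comparisons with $Q_j$ and $H_t$. It also shows that each intermediate matrix in step 7 is at least half of the corresponding $Q_j$.

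In particular $A_t\succeq I/4$, and Lemma 3.1(b) gives $B_t\preceq\sigma A_{t-1}$, so $H_t\preceq 2H_{t-1}$. In a soft phase $1\le v_j^\top Q_jv_j\le2$. Hence $(Q_j^{-1}+v_jv_j^\top)^{-1}\succeq Q_j/3$, which gives (C.1).

Put $M=Q_j+\sum_{s'<s}B_{s'}$. Then $A_{s-1}\succeq M/4$ and $B_s\preceq M$, so
$$\tau_s\le8\big(\log\det(M+B_s)-\log\det M\big).$$
Also $\log\det Q_{j+1}\ge\log\det(Q_j+\sum_sB_s)-\log3$ in a soft phase, with no loss in other phases. Finally, $\|B_s\|\le\sigma\|A_{s-1}\|^{1/2}$ and $\|v_j\|^2\le2$. So all these matrices have norm at most $\mathrm{poly}$, and $\log\det Q_j\le dL$. The sum telescopes. $\square$

**Lemma C.3 (Locality).** *Let $t$ be a round of a phase and let $t\in I_p$. In the $H_t$-norm, the points $c_{p,t-1}$, $c_{p,t}$ and $y_t$ are within $\rho/10$ of $y_{t-1}$, and $\|c_{p,t}-c_{p,t-1}\|_{H_t}\le C\sigma/\mu$. For every $s<t$, these points are within $4\rho$ of $y_s$ in the $H_s$-norm.*

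*Proof.* No test fired before round $t$. For $s<t$, the triangle inequality and (R2) give
$$\|y_{t-1}-y_s\|_{H_s}\le\sqrt{N_{t-1}(y_{t-1})}+\sqrt{N_s(y_s)}\le3\rho .\tag{C.2}$$
There is a chain $p=t_0<\dots<t_m=t-1$ with $t_{i-1}=t_i^-$. Telescoping gives
$$M_{p,t-1}(y)=\tfrac12\|y-y_{t-1}\|^2_{A_{t-1}}+\sum_{i=1}^m\Big(M_{t_{i-1},t_i}(y)-\tfrac12\|y-y_{t_i}\|^2_{A_{t_i}}\Big).$$
Therefore
$$\nabla M_{p,t-1}(y_{t-1})=\sum_{i=1}^m\Big((H_{t_{i-1},t_i}-A_{t_i})(y_{t-1}-y_{t_i})+H_{t_{i-1},t_i}z_{t_i}\Big).$$
By (R1), (R3) and (C.2), the $H_{t-1}^{-1}$-norm of this vector is at most $CL(\eta\rho+L\nu\sqrt d)\le C\rho/L$. Thus $\|c_{p,t-1}-y_{t-1}\|_{H_t}\le C\rho/L$.

Each $\phi_s$ has the form $B_sv$ with $\|v\|_{A_{s-1}}\le4\rho$. So whenever $\|y-y_{s-1}\|_{A_{s-1}}\le4\rho$,
$$\mu\nabla m_s(y)=g_s+B_sv'\ \text{ with }\|v'\|_{A_{s-1}}\le1,\qquad\|\mu\nabla m_s(y)\|_{A_{s-1}^{-1}}\le3\sigma .\tag{C.3}$$
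The remaining claims follow from (C.2), (C.3), (R3) and the identity
$$c_{p,t}=c_{p,t-1}-H_{p,t}^{-1}\nabla m_t(c_{p,t-1}).\qquad\square\tag{C.4}$$

By Lemma C.3, (R4) and strong convexity, all points in a regular run have norm at most $\mathrm{poly}$. So does $\hat\theta$.

A *centered term* will mean a random variable with mean zero and second moment at most $\mathrm{poly}$. Two kinds are
$$\langle\theta_n-\hat\theta,u-y_0\rangle,\qquad\text{and, for each Move}(\theta),\qquad \xi=\langle\nabla U(y)-\theta,y-u\rangle-\nu^2d .$$
The second has mean zero by Lemma A.2. To define these terms on all runs, we replace one by zero if the polynomial norm bounds have failed before its draw. A third kind appears in the next proof.

### C.2 One phase

Let $F_t^i$ be the excess of $\ell_t$ at slope $g_t^i$. For the fixed copy $i$, write $F_s=F_s^{i-1}$, $F_s'=F_s^i$ and $\bar g_s=g_s^{i-1}$. Thus $F_s$ is the excess from which spring $s$ is built. Let $\beta_s$ be the corresponding noise cost.

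**Lemma C.4.** *Outside a further event of probability $\mathrm{poly}\cdot e^{-L}$, every phase satisfies the following, up to a sum of centered terms:*
$$\begin{aligned}\sum_{s\le n}\big(\langle g_s,y_{s-1}-u\rangle+\beta_s\big)\le{}&\langle\hat\theta,u-y_0\rangle-\frac\mu2N_n(c_{0,n})+\frac3{L^4}\\&+\sum_{s\le n}\Big(\frac{F_s(u)}4+F_s'(b_s)+CL^2r\tau_s+\frac{C\sigma^2}\mu\Big).\end{aligned}$$

*Proof.* A phase without rounds is trivial. Otherwise write $V_{p,t}=\min M_{p,t}$ and $\bar c=c_{0,n}$.

**Reduction to the model value.** The identity $\nabla M_{0,n}(\bar c)=0$ gives
$$\begin{aligned}\sum_s\langle g_s/\mu+\phi_s,y_{s-1}-u\rangle={}&-V_{0,n}-\tfrac12N_n(\bar c)+\langle\theta_n/\mu,u-y_0\rangle\\&+\sum_s\langle B_s(\bar c-y_{s-1}),u-y_{s-1}\rangle .\end{aligned}$$
By Lemma C.3, each summand in the last line is at most
$$\pi_s(u-y_{s-1})\le\pi_s(u-b_s)+\pi_s(y_{s-1}-b_s).$$
By convexity, $\langle\phi_s,u-y_{s-1}\rangle\le\pi_s(u-b_s)-\pi_s(y_{s-1}-b_s)$. Hence
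$$\sum_s\langle g_s,y_{s-1}-u\rangle\le\langle\theta_n,u-y_0\rangle-\tfrac\mu2N_n(\bar c)-\mu V_{0,n}+2\mu\sum_s\pi_s(u-b_s).\tag{C.5}$$

**Unrolling the tree.** Let $t\in I_p$ with $t>p+1$, and let $q-p$ be the largest power of two strictly below $t-p$. Then $q^-=p$ and $t\in I_q$. By (R1),
$$M_{p,q}(y)\ge V_{p,q}+\tfrac12\|y-y_q+z_q\|^2_{A_q}.$$
The function $x\mapsto\min_y\{\frac12\|y-x\|^2_{A_q}+\sum_{q<s\le t}m_s(y)\}$ is convex, with gradient $A_q(y_q-c_{q,t})$ at $y_q$. Therefore
$$V_{p,t}\ge V_{p,q}+V_{q,t}-\langle A_q(y_q-c_{q,t}),z_q\rangle .$$
At the leaves, $V_{s-1,s}\ge-C\sigma^2/\mu^2$ by (C.3). Put $\vartheta_{q,t}=\mu A_q(y_q-c_{q,t})$ and $e(q)=\min\{n,q+\mathrm{low}(q)\}$. Applying the recursion throughout gives
$$-\mu V_{0,n}\le\frac{C\sigma^2n}\mu+\sum_{q=1}^n\langle\vartheta_{q,e(q)},z_q\rangle ,\tag{C.6}$$
where the term $q=n$ is zero.

**The noise terms.** The vectors $g_s$ depend on $z_q$, so the terms in (C.6) need not have mean zero. We compare $g_s$ with $\bar g_s$.

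Fix $q$. Consider the hypothetical continuation in which copy $i$ ignores its tests from round $q$ on, with all other randomness unchanged. Lower copies see copy $i$ only through its matrices. Within a phase, those matrices do not depend on the points $y_t$ or the vectors $g_t$. Since the losses are fixed in advance, the objects $b_s,\bar g_s,F_s,B_s,A_s$ of this continuation are independent of $z_q$, given the past. They agree with the real ones for $s\le n$.

In this continuation, for rounds $s,t\in I_q$, define
$$J_s=H_{q,s}^{-1}A_q,\qquad\Gamma_t=\sum_{q<s\le t}J_s^\top\bar g_s,\qquad \Gamma_q=0,$$
$$\mathcal C_s=\{w:\ F_s(b_s\pm w)\le8\beta_s,\ \ \|B_sw\|_{A_{s-1}^{-1}}\le8r\tau_s\}.$$
By Markov's inequality, $\mathcal C_s$ has $N(0,r^2A_{s-1}^{-1})$-measure at least $1/2$.

Suppose $H_{q,s}\succeq A_{s-1}/2$, as holds for $s\le e(q)$ in a regular run. Then $J_sz_q$ has covariance at most $2\nu^2A_{s-1}^{-1}$, and $\|J_sz\|_{A_{s-1}}\le\sqrt2\|z\|_{A_q}$ for all $z$. Recall that $r=L^3\nu$. By Lemma A.1 and Gaussian tail bounds, the following hold except with probability $\mathrm{poly}\cdot e^{-L}$:

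- For all $q<s\le e(q)$, we have $2LJ_sz\in\mathcal C_s$, both for $z=z_q$ and for every $z$ with $\|z\|_{A_q}\le L\nu$.
- For all $t$, we have $|\langle\Gamma_t,z_q\rangle|\le\frac12L\nu\|\Gamma_t\|_{A_q^{-1}}$.

The inequality $F_s'(b_s+w)\ge0$ implies
$$\langle g_s-\bar g_s,w\rangle\le F'_s(b_s)+F_s(b_s+w).$$
By (C.3) and (C.4), $\vartheta_{q,t}=\sum_{q<s\le t}J_s^\top(g_s+B_sv_s')$ with $\|v'_s\|_{A_{s-1}}\le1$. So for every $z$ as above and every $q\le t\le e(q)$,
$$\langle\vartheta_{q,t}-\Gamma_t,z\rangle\le Y_q:=\frac1{2L}\sum_{q<s\le e(q)}\big(F_s'(b_s)+8\beta_s+8r\tau_s\big).\tag{C.7}$$

Let $t^*$ be the last round in $\{q\}\cup I_q$ such that $\|\Gamma_t\|_{A_q^{-1}}\le2\sqrt d$ for all $t\le t^*$. It is determined by the hypothetical continuation, so $\langle\Gamma_{t^*},z_q\rangle$ is a centered term. We claim that
$$\langle\vartheta_{q,e(q)},z_q\rangle\le2Y_q+\langle\Gamma_{t^*},z_q\rangle+2L\nu\sqrt d\;\mathbf 1[n<q+\mathrm{low}(q)].\tag{C.8}$$

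If $e(q)\le t^*$, apply (C.7) with $z=z_q$. Replacing $\Gamma_{e(q)}$ by $\Gamma_{t^*}$ costs at most $2L\nu\sqrt d$, and is needed only if $n<q+\mathrm{low}(q)$.

If $e(q)>t^*$, note that $\|\vartheta_{q,t}\|_{A_q^{-1}}\le1$ by Lemma C.3. Applying (C.7) at $t^*+1$ and maximizing over the ball gives $Y_q\ge L\nu\sqrt d$. Both $\langle\vartheta_{q,e(q)},z_q\rangle$ and $-\langle\Gamma_{t^*},z_q\rangle$ are then at most $Y_q$. This proves (C.8).

Each $s$ lies in at most $L$ intervals $I_q$, and the indicator in (C.8) is nonzero for at most $L$ values of $q$. Combine (C.5), (C.6) and (C.8) with Lemma 3.1(b,d), using $\mu\le1/8$ and $2L^2\nu\sqrt d=2L^{-4}$. The terms carrying a factor $e^{-L}$, including $\beta_s$ in rounds without a spring, total at most $L^{-4}$. $\square$

### C.3 One epoch

Let $\mathcal A=\sum_sa_s(u)$, summed over all live and frozen springs. It starts at zero.

The function $S$ is sublinear. By (R2), $S(\theta_{n-1})\le5\gamma/16$, and by Lemma C.3, $\|\theta_n-\theta_{n-1}\|_{A_0^{-1}}\le C\sigma$. So (R5) gives $S(\hat\theta)\le\gamma/2$. This also holds in phases without rounds, where $\hat\theta=0$. Convexity of $\Delta$ now implies
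$$\langle\hat\theta,v\rangle\le\frac{\gamma+\Delta(v)}2\quad\text{for all }v.\tag{C.9}$$

A Move to $y$ increases $\mathcal A$ by $U(y)+\langle\nabla U(y),u-y\rangle$. Hence the Move in step 4 satisfies
$$\langle\hat\theta,u-y_0\rangle\le(\text{increase of }\mathcal A)-\tfrac12U(y)+\tfrac\gamma2+\nu^2d+\xi .\tag{C.10}$$
The Move in step 6 satisfies the same inequality with left side $0$ and without the term $\gamma/2$. By (R4) and (C.9), the Move in step 4 also has
$$U(y)\le2\gamma .\tag{C.11}$$

The next two lemmas show that a soft phase costs little and gains a constant.

**Lemma C.5.** *In a soft phase, the draw in step 3 has $U(y)\le2\gamma$, and $\|v_j\|^2\le C\mu$. Step 5 decreases $\mathcal A$ by at most $C\mu$.*

*Proof.* By (R2) and (R5), $S(\theta^\sharp)\ge\gamma/8$. By (R3) and Lemma C.3, $\|\theta^\sharp\|_{A_0^{-1}}\le5\mu\rho$. The potential in step 3 therefore has minimum at most $-\gamma$.

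By (R4), the vector $v=y-y_0$ satisfies $\Delta(v)\le2\gamma$ and $\langle\theta^\sharp,v\rangle\ge\gamma/32$. It follows that $\|v\|_{A_0}\ge\rho/2560$. With $\lambda=\min\{1,\|v\|_{A_0}\}$, convexity gives
$$\Delta(\lambda v_j)/\lambda^2\le2\gamma/\lambda^2\le C\mu .\tag{C.12}$$
Since $\Delta\ge\frac12\|\cdot\|^2$, this bounds $\|v_j\|^2$.

For a live spring $s\ne0$, let $\Delta_s$ be its contribution to $\Delta$. Let $P_s^+=P_s+\sum_{j'}v_{j'}v_{j'}^\top$, summed over the earlier phases in which it was weakened. Then $W_s$ is $h_s(P_s^+)^{-1}$-smooth.

We have $Q_j^{-1}\preceq P_s^+$. Indeed, this holds just after the spring is inserted, by (C.1) and $P_s\succeq 4A_{s-1}^{-1}$. It persists because $Q_{j'+1}^{-1}\preceq Q_{j'}^{-1}+v_{j'}v_{j'}^\top$. Thus $\|v_j\|^2_{(P_s^+)^{-1}}\le2$.

Put $f=\nabla W_s(y_0+Z_s)$ and $X=W_s(y_0+\lambda v_j+Z_s)-W_s(y_0+Z_s)$. By (2.1), the variable $X-\lambda\langle f,v_j\rangle$ lies in $[0,h_s]$, and its mean is $\Delta_s(\lambda v_j)$. Its variance is therefore at most $h_s\Delta_s(\lambda v_j)$. The Poincaré inequality and (2.1) give $\mathrm{Var}X\le2h_s\Delta_s(\lambda v_j)$. Hence
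$$\mathrm{Var}\langle f,v_j\rangle\le6h_s\Delta_s(\lambda v_j)/\lambda^2 .$$
At the point $x$ reached in step 4, (2.1) also gives
$$\mathbb E\langle\nabla W_s(x+Z_s)-f,v_j\rangle^2\le4h_s\Delta_s(x-y_0).$$
Summing over $s$, the decrease in step 5 is at most $6\Delta(\lambda v_j)/\lambda^2+4\Delta(x-y_0)$. Apply (C.11) and (C.12). $\square$

**Lemma C.6.** *At the end of the epoch,*
$$\mathcal A\le\frac{\|u\|^2}2+\sum_s\Big(\frac{F_s(u)}4+CL^2r\tau_s\Big)-\frac{n_{\mathrm s}}{10}+\sum_{s\text{ frozen}}\tau_s .$$

*Proof.* For each spring $s\neq0$, let $j(s)$ be its phase and $A^{(s)}$ the matrix used to build it. If $s$ is live, let $f_s=\nabla W_s(u+Z_s)$, computed with the final $W_s$, and put
$$B_s'=\mathrm{Cov}(f_s)/h_s,\qquad R_s=\mathbb E(f_s-f_s^\circ)(f_s-f_s^\circ)^\top/h_s .$$
If $s$ is frozen, put $B_s'=0$ and $R_s=B_s$. In both cases $B_s\preceq2B_s'+2R_s$.

For live $s$, we have $a_s(u)\le\Lambda_s(u)=\mathbb E[\langle f_s,u+Z_s\rangle-W_s^*(f_s)]$. Separate the terms added in step 5 from the original conjugate, and apply Lemma 3.1(c) to the latter. This gives
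$$a_s(u)\le\frac{F_s(u)}4+CL^2r\tau_s-\Theta_s,\qquad\Theta_s:=\mathrm{tr}\big((A^{(s)})^{-1}R_s\big)+\frac12\sum_{j>j(s)}v_j^\top B_s'v_j .$$
For frozen $s$ we have $\Theta_s=\tau_s$, so the same bound holds after adding $\tau_s$. Also $a_0(u)\le\|u\|^2/2$. It remains to show that $\sum_s\Theta_s\ge n_{\mathrm s}/10$.

Starting from $Q_0'=Q_0''=I$, define
$$Q'_{j+1}=\big((Q_j')^{-1}+v_jv_j^\top\big)^{-1}+2\sum_{j(s)=j}B_s',$$
$$Q''_{j+1}=\big((Q_j'')^{-1}+v_jv_j^\top\big)^{-1}+v_jv_j^\top+2\sum_{j(s)=j}(B_s'+R_s).$$
By monotonicity, $Q_j''\succeq Q_j$ and $Q_j''\succeq Q_j'$. Also $Q_j'\preceq I+2\sum_{j(s)<j}B_s'$.

The potential $\log\det Q''-\log\det Q'$ starts at zero and stays nonnegative. We follow it through the operations in order.

- In a soft phase, the two inverse updates change it by
$$\log(1+v_j^\top Q_j'v_j)-\log(1+v_j^\top Q_j''v_j)\le v_j^\top Q_j'v_j-\log2 .$$
- Adding $v_jv_j^\top$ raises it by at most $\|v_j\|^2+\|v_j\|^4\le2\|v_j\|^2$.
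- Adding $2B_s'$ to both matrices does not raise it.
- Adding $2R_s$ raises it by at most $6\,\mathrm{tr}((A^{(s)})^{-1}R_s)$, because the current $Q''$ dominates $A^{(s)}/3$, as in (C.1).

Summing gives $n_{\mathrm s}\log2\le6\sum_s\Theta_s+3\sum_j\|v_j\|^2$. Lemma C.5 completes the proof for small $\mu$. $\square$

By Lemma 3.1(a), the nonnegative function $\Lambda_s-a_s$ satisfies
$$(\Lambda_s-a_s)(y)\ge\frac{\tau_s}{2\sigma^2}\|\nabla\Lambda_s(y)-\nabla a_s\|^2 .$$
A frozen spring has total charge at least $4\sigma^2$. It has therefore contributed at least $2\tau_s$ to the values $U(y)$ at Gibbs draws. By Lemma C.5,
$$\sum_{s\text{ frozen}}\tau_s\le\frac12\sum_{\text{Moves}}U(y)+\gamma n_{\mathrm s}.\tag{C.13}$$

### C.4 Proof of Theorem 4.1

Let $n_{\mathrm f}$ be the number of non-soft phases of the epoch in which the test on $N_t$ fired. In such a phase, (R2) and Lemma C.3 give
$$\sqrt{N_n(c_{0,n})}\ge\sqrt{3/4}\,\rho-\rho/5\ge\rho/2 .$$
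So $\frac\mu2N_n(c_{0,n})\ge2\gamma$. Only the last phase of the game can be counted by neither $n_{\mathrm s}$ nor $n_{\mathrm f}$.

Sum Lemma C.4 over the epoch, and substitute (C.10), Lemmas C.2, C.5 and C.6, and (C.13). The values $U(y)$ cancel. Up to centered terms,
$$\begin{aligned}&\sum_s\Big(\langle g_s,y_{s-1}-u\rangle+\beta_s-\tfrac12F_s(u)-F_s'(b_s)-C\sigma^2/\mu\Big)\\&\qquad\le\tfrac12\|u\|^2+CL^2r(dL+n_{\mathrm s})+(n_{\mathrm s}+n_{\mathrm f}+1)\Big(\frac\gamma2+\frac3{L^4}+2\nu^2d\Big)-2\gamma n_{\mathrm f}-\Big(\frac1{10}-C\mu\Big)n_{\mathrm s}\\&\qquad\le C\sqrt d-\gamma(n_{\mathrm s}+n_{\mathrm f}).\end{aligned}$$
The last step uses $L^3rd=\sqrt d$ and $\|u\|^2\le\sqrt d$.

In every epoch but the last, $n_{\mathrm s}+n_{\mathrm f}=k$, so the right side is nonpositive once $K\ge C$. Sum over epochs and use $\sigma^2T\le\sqrt d$. Writing $y_t^i$ for the point offered by copy $i$ in round $t$, and using $\beta_s\ge F_s(b_s)$, we obtain
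$$\sum_t\Big(\langle g_t^i,y_t^i-u\rangle+F_t^{i-1}(x_t^{i-1})-F_t^i(x_t^{i-1})\Big)\le\frac12\sum_tF_t^{i-1}(u)+C_\mu\sqrt d+\Xi_i ,\tag{C.14}$$
where $\Xi_i$ is a sum of at most $\mathrm{poly}$ centered terms.

It remains to combine the copies. Define
$$\mathcal R^i=\sum_t\Big(\ell_t(x_t^i)-F_t^i(x_t^i)-\ell_t(u)+\tfrac12F_t^i(u)\Big).$$
The function $\ell_t-F_t^i$ is affine with slope $g_t^i$, and $x_t^i=(x_t^{i-1}+y_t^i)/2$. Hence, by (C.14),
$$\mathcal R^i=\frac12\sum_t\Big(\ell_t(x_t^{i-1})-\ell_t(u)-F_t^i(x_t^{i-1})+\langle g_t^i,y_t^i-u\rangle\Big)\le\frac12\big(\mathcal R^{i-1}+C_\mu\sqrt d+\Xi_i\big).$$
Lipschitz continuity gives $\mathcal R^0\le2\sigma\|u\|T\le2^L$. Since $g_t^L$ is a subgradient at $x_t^L$, we have $F_t^L(x_t^L)=0$. The regret is therefore at most
$$\mathcal R^L\le C_\mu\sqrt d+\sum_{i=1}^L2^{i-L-1}\Xi_i .\qquad\square$$

## D Privacy Analysis

*Proof of Theorem 4.2.* We prove privacy of a transcript that determines the decisions. It contains the vectors drawn by Sample, the probes, the test outcomes, the Gibbs draws, and all $y_t$ and $\hat\theta$.

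Given the transcript, the objects attached to a round depend on that round's loss alone. These include its gradients, its spring, its charges and its live or frozen status.

Fix two neighboring loss sequences, and consider a transcript prefix that is regular under the first. In each copy, only the epoch containing the differing round $s$ is affected. We bound the costs $\chi$ of Lemma A.3 in that epoch.

**Matrices.** Round $s$ enters at most $L$ of the matrices $H_{t^-,t}$. By Lemmas 3.1(b) and C.2, it changes each of them by at most $C\sigma$ in $\mathrm{dist}$.

It also enters at most $L$ inputs to Sample in step 7. Just after the map $\Phi_j$ of its own phase, the two matrices are at distance at most $C\sigma$, by (C.1) and the proof of Lemma C.2. Later maps $\Phi_{j'}$ consist of inversions and common additions, so they do not increase the distance. The total cost of the matrices is at most $C_\mu dL^6\sigma^2$.

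**Points.** Suppose $p<s\le t$ and $t\in I_p$. At the point $c_{p,t}$ of the first sequence, the gradient of the neighboring model equals the difference of the two versions of $\nabla m_s$. By Lemma C.3 and (C.3), this difference has $A_{s-1}^{-1}$-norm at most $6\sigma/\mu$. The neighboring Hessian dominates $H_{p,t}-B_s\succeq H_t/4$.

So $c_{p,t}$ changes by at most $C\sigma/\mu$ in the $H_t$-norm, and $\theta_t$ changes by at most $C\sigma$ in the $A_0^{-1}$-norm. At most $L$ points $y_t$ and one vector $\hat\theta$ are affected. Their total cost is at most $C_\mu L\sigma^2/\nu^2=C_\mu dL^{13}\sigma^2$.

**Tests in the phase of $s$.** Here the function $S$ is the same for both sequences. By (R5), the logit of the test on $S(\theta_t)$ changes by at most $CL\sigma/r$. By Lemmas 3.1(b) and C.3, the logit of the test on $N_t$ changes by at most $CL\sigma$. Each test fires at most once, so the cost is at most $CdL^8\sigma^2$.

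**Tests in later phases.** Here the arguments of $S$ and the values $N_t$ agree for the two sequences. The two versions of $\Delta$ differ by at most $\sigma\|v\|$, and both dominate $\|v\|^2/2$. By convexity, each of their $\gamma$-sublevel sets lies in the other dilated by $1+\sigma\sqrt{2/\gamma}$.

Since Test clips its argument, each logit changes by at most $CL\sigma/\sqrt\gamma$. At most $k$ of these tests fire. Their cost is at most $CkL^2\sigma^2/\gamma\le C_\mu\sqrt d\,L^6\sigma^2$.

**Gibbs draws.** The two potentials are $1$-strongly convex and differ only in the contribution $\Lambda_s-a_s$. This contribution is $\sigma$-Lipschitz while the spring is live, and zero otherwise. The cost of a draw is thus at most $2/\nu^2$ times the sum of the charges under the two sequences.

A single charge is at most $\sigma^2$, and a phase has at most three Gibbs draws. The freezing rule therefore caps the total charge at $7\sigma^2$ under either sequence, on every transcript. The total cost is at most $28\sigma^2/\nu^2=28dL^{12}\sigma^2$.

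**Composition.** Over the $L$ copies, the costs on a regular run total at most
$$C_\mu dL^{14}\sigma^2\le C_\mu\varepsilon^2/L^4 .$$
Take $\alpha=2L/\varepsilon$. Every sensitivity $\kappa$ above is at most $C_\mu L^4\sqrt d\,\sigma$, so $\alpha\kappa\le c$ and Lemma A.3 applies.

Let $\mathcal L$ be the accumulated log-likelihood ratio. Regularity of a prefix is determined by that prefix and the first loss sequence. Hence $\exp(\alpha\mathcal L-C\alpha^2\sum\chi)$, stopped at the first irregular prefix, is a nonnegative supermartingale. On regular runs $C\alpha^2\sum\chi\le1$. Markov's inequality and Lemma C.1 give
$$\Pr[\mathcal L>\varepsilon]\le e^{1-\alpha\varepsilon}+\mathrm{poly}\cdot e^{-L}\le\delta .$$
This holds for every ordered pair of neighboring sequences, which implies $(\varepsilon,\delta)$-differential privacy. $\square$
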